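# THE PRICE OF COHERENCE

Claude

*Autonomous unpublished manuscript*

### Black-box repair of forward–backward mismatch in high dimension

## Abstract

A custom backward rule can be accurate without being the derivative of its forward pass. For a scalar primitive, integrating the rule removes the mismatch and preserves its accuracy. We determine the cost of such a repair for a black-box primitive on $\mathbb R^d$. Suppose the target has a 1-Lipschitz gradient, the forward has error $\eta$, and the backward has error $\varepsilon$. A stateless wrapper calls the primitive $N$ times per evaluation and must realize a differentiable function. Put $D=\sqrt{d/\log N}$. For large $d$, and budgets between a fixed power of $d/\min\{\varepsilon,\eta\}$ and $e^{cd}$, the smallest achievable gradient error on the unit ball is
$$t=\min\{1,\ \varepsilon D,\ \sqrt{\eta D}\},$$
up to a factor $O(\log(e/t))$. This factor is constant when $\eta\le\varepsilon^2D$, and we show that it cannot be bounded in general. The lower bound holds for strongly convex targets, on average over a suitable input distribution, and against programs of $2^d$ bits written with full knowledge of the target. The upper bound is attained by a randomized wrapper that makes one parallel round of calls and, in exact arithmetic, returns the derivative of its own forward.

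## 1 Introduction

A differentiable primitive consists of two routines, one for a value and one for a derivative. When they are approximated separately, they need not describe the same function. Peng et al. [1] found this failure in von Mises–Fisher (vMF) learning and distinguished two requirements. *Coherence* means that the backward differentiates the realized forward. *Fidelity* means that both are close to the intended target.

They examined two remedies. Consistent recurrence keeps the forward and differentiates it. AR/FR starts from an accurate derivative and integrates it. AR/FR is coherent, has a uniform error certificate, and has fixed depth, and they propose such pairing as a design principle for other numerical primitives.

The integration step uses the fact that the vMF potential depends on one radius. Every continuous function of one variable has an antiderivative, whereas an approximate gradient in several variables usually has no potential. **Can an accurate multivariate primitive always be made coherent, at moderate cost, without losing its accuracy?**

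For black-box repair the answer is no. A coherent and accurate function always exists, namely the target. The difficulty is that evaluations at nearby points must agree, although in high dimension they may see disjoint parts of the implementation. **With $N$ calls per evaluation, coherence can multiply a small backward error by $\sqrt{d/\log N}$.** We also construct a wrapper that loses no more than this, up to a logarithm. It uses multivariate versions of the two remedies in [1], and the lower bound shows that no combination of them does substantially better.

Our contributions, for the model and parameter range of Section 2, are:

1. **A lower bound for every wrapper.** It allows adaptive calls, unlimited computation, and exponentially long target-specific programs. A recursive construction shows that the loss also grows with the number of relevant length scales.
2. **A coherent wrapper with a uniform certificate.** Its query points are locally constant in the input, so it never differentiates the underlying routines, which may be discontinuous.
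3. **A sharp criterion.** The best coherent error tends to zero exactly when $t$ does. When the forward and backward errors are equal and small, keeping the error within a fixed factor requires exponentially many calls.

## 2 Coherence and fidelity of black-box realizations

### 2.1 Instances and wrappers

Fix $\varepsilon,\eta\in(0,1]$, and let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. An **instance** is a triple $(F,v,g)$. The target $F:\mathbb R^d\to\mathbb R$ has a 1-Lipschitz gradient. The forward $v$ and backward $g$ are Borel functions satisfying
$$|v-F|\le\eta,\qquad |g-\nabla F|\le\varepsilon\qquad\text{on }\mathbb R^d.$$
Other smoothness constants and radii reduce to this case by scaling. A **call** at $y$ returns $(v(y),g(y))$.

An **$N$-call wrapper** is a measurable procedure that takes an input $x$, makes at most $N$ adaptive calls, and returns a number $\widetilde F(x)$. It keeps no state between evaluations. A randomized wrapper draws one seed, independently of the instance, and reuses it for every input.

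The wrapper **repairs the instance with error $\lambda$** if $\widetilde F$ is $C^1$ on $\mathbb B$ and
$$\sup_{\mathbb B}|\nabla\widetilde F-\nabla F|\le\lambda .$$
A coherent backward has no choice but to return $\nabla\widetilde F$. Integration then bounds the error of each potential difference $\widetilde F(a)-\widetilde F(b)$ by $\lambda|a-b|$, as in the AR/FR certificate.

Let $\mathcal E$ be the infimum of the errors that some randomized $N$-call wrapper achieves, on every instance, with probability at least $1/2$.

### 2.2 The optimal error

Define
$$D=\sqrt{\frac d{\log N}},\qquad t=\min\{1,\varepsilon D,\sqrt{\eta D}\},\qquad R=\min\Big\{1,\frac{\eta D}{t}\Big\},\qquad \Lambda=1+\log\frac Rt. \tag{1}$$
Then $t\le R\le1$, so $1\le\Lambda\le\log(e/t)$. The quantity $\Lambda$ counts the length scales between $t$ and $R$. Throughout, $c$ and $C$ are positive absolute constants, and $d$ exceeds an absolute constant.

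**Theorem 1 (Price of coherence).** *If $(d/\min\{\varepsilon,\eta\})^{50}\le N\le e^{d/10^6}$, then*
$$c\,t\sqrt{1+\frac{\Lambda}{\log d}}\ \le\ \mathcal E\ \le\ C\,t\,\Lambda .$$

Theorems 3 and 5 give the two inequalities.

**Corollary 2.** *In the range of Theorem 1:*

1. *Along any sequence of parameters, $\mathcal E\to0$ if and only if $t\to0$.*
2. *If $\eta\le\varepsilon^2D$, then $\mathcal E=\Theta(\min\{1,\sqrt{\eta D}\})$.*
3. *If $K\ge1$ and $\eta=\varepsilon\le c/K$, then $\mathcal E\le K\varepsilon$ requires $N\ge\exp(cd/K^2)$.*
4. *The ratio $\mathcal E/t$ is unbounded.*

*Proof.* Part 1 follows from $t\Lambda\le t\log(e/t)$. In part 2, $t=\min\{1,\sqrt{\eta D}\}$ and $\Lambda=1$. In part 3, $t=\min\{1,\varepsilon D\}$, so the lower bound forces $D\le CK$. For part 4, take $\eta=\varepsilon=e^{-\sqrt d}$ and $N=\lceil(d/\varepsilon)^{50}\rceil$. Then $\Lambda\sim\sqrt d$. ∎

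## 3 When few calls cannot restore coherence

### 3.1 A lower bound for arbitrary programs

**Theorem 3 (Lower bound).** *Let $d/\min\{\varepsilon,\eta\}\le N\le e^{d/10^6}$. There is a random instance, together with a random probability measure $\mu$ on $\mathbb B$, with the following properties.*

- *The functions $F,v,g$ are smooth, $\frac14I\preceq\nabla^2F\preceq I$, and $g$ is 1-Lipschitz.*
- *For each deterministic $N$-call wrapper, except with probability $\exp(-2^{d+1})$, either $\widetilde F$ is not $C^1$ on $\mathbb B$ or*
$$\int|\nabla\widetilde F-\nabla F|\,d\mu\ \ge\ c\,t\sqrt{1+\Lambda/\log d}. \tag{2}$$

Averaging over the seed gives the lower bound in Theorem 1.

A union bound gives more. In any fixed programming language, there are fewer than $2^{2^d+1}$ programs of at most $2^d$ bits. Hence **one instance and one measure defeat all such $N$-call programs**, including those designed for that instance.

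Approximate coherence does not avoid the bound. If a wrapper with a $C^1$ forward supplies a backward $\widetilde g$, then the triangle inequality shows that
$$\int|\widetilde g-\nabla\widetilde F|\,d\mu+\int|\widetilde g-\nabla F|\,d\mu$$
is at least the right side of (2). The two terms are the coherence defect and the fidelity error.

### 3.2 The mechanism

Place a bump of radius $\rho$ around the evaluation point. Move the point and the bump by about $\rho/D$ in a random direction, and raise the bump by about $\rho t/D$. A single admissible implementation can show the old bump to one evaluation and the new bump to the other. Neither evaluation is likely to find the hyperplane that separates the two regions.

After about $D$ steps, the path has length about $\rho$ and the bump has height about $\rho t$. A distant evaluation cannot find the bump at all. Closing the path therefore forces an average slope error of order $t$.

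To combine scales, we replace each segment by a slightly longer path that winds around it. The gain is linear in the winding angle, while the extra length is quadratic. Thus $J$ levels produce an error of order $t\sqrt J$. Appendix B gives the proof.

## 4 A coherent black-box realization

In this section and Appendix C, put $k=(\log N)/50$ and compute (1) with $k$ in place of $\log N$. This changes $t$ and $\Lambda$ by bounded factors. We assume $\log(d/\min\{\varepsilon,\eta\})\le k\le d$.

### 4.1 A layer with locally constant queries

Fix a smooth radial function $b:\mathbb R^d\to[0,1]$ that equals one for $|y|\le1/2$ and zero for $|y|\ge3/4$.

Let $\varphi(\xi)=\prod_l\chi_0(\xi_l)$. Here $\chi_0$ is smooth, takes values in $[0,1]$, has compact support in $(0,1)$, and equals one on $[\frac1{4d},1-\frac1{4d}]$. We choose it with $|\chi_0'|\le Cd$ and $|\chi_0''|\le Cd^2$. Then $\int\varphi\ge1/2$.

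A layer has a radius $\rho$ and a tolerance $B$. Set
$$\sigma=\frac{\rho}{20\sqrt d},\qquad \alpha=e^{-k},\qquad \beta=\frac k{8B},\qquad n=\lceil e^{20k}\rceil .$$
Draw independent $U_i$ uniform on $[0,1)^d$ and $Z_i\sim N(0,I)$, for $i\le n$. Let $\xi_i(x)$ be the coordinatewise fractional part of $x/\sigma+U_i$, and let $o=(\frac12,\dots,\frac12)$. Define **anchors** and **weights** by
$$y_i(x)=x+\sigma\big(Z_i-\xi_i(x)+o\big),\qquad w_i(x)=\varphi(\xi_i(x))\,b\Big(\frac{x-y_i(x)}\rho\Big).$$
Each anchor is constant on the cells of a shifted grid. Its weight is smooth and vanishes near the cell boundaries. An anchor with positive weight is called **active**, and it lies within $\rho$ of $x$.

Let $\psi(a)=e^a/2$ for $a\le0$, and $\psi(a)=1-e^{-a}/2$ for $a\ge0$. Given a function $u(y,x)$, define $\mathcal Au(x)$ as the solution $s$ of
$$\frac1n\sum_iw_i(x)\,\psi\big(\beta[u(y_i(x),x)-s]\big)=\alpha. \tag{3}$$
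This is a soft upper quantile. It exists and is unique when the mean weight exceeds $\alpha$; otherwise we set it to zero. After the values are sorted, (3) is piecewise quadratic in $e^{\beta s}$, so it is solved without iteration.

Suppose the mean weight is at least $1/4$. Then:

- Adding a function of $x$ to $u$ adds the same function to $\mathcal Au$.
- $\mathcal A$ is monotone, and hence 1-Lipschitz for the maximum norm on active values.
- $\mathcal Au$ lies between the smallest active value and the largest active value plus $8B$.

If each $u(y,\cdot)$ is $C^1$, the implicit function theorem shows that $\mathcal Au$ is $C^1$, with
$$\nabla\mathcal Au=\frac{\sum_iw_i\psi_i'\,\nabla_xu(y_i,x)}{\sum_iw_i\psi_i'}+\frac{\sum_i\psi_i\nabla w_i}{\beta\sum_iw_i\psi_i'}. \tag{4}$$
Here $\psi_i$ and $\psi_i'$ are evaluated at the arguments in (3). No derivative with respect to $y$ appears.

**Lemma 4 (One layer).** *Let $\Omega\subset\mathbb B$ be compact and convex. Let $u(y,x)$ be Borel, independent of the layer's seeds, and defined for $x\in\Omega$ and $|y-x|\le\rho$. Assume*
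$$|u(y,x)-u(y',x)|\le B\big(1+D|y-y'|/\rho\big), \tag{5}$$
*and that $\rho^{\pm1}$, $B^{\pm1}$, $\lambda$ and $\sup|u|$ are at most $e^{3k}$.*

*With probability at least $1-\exp(-e^{10k})$, the mean weight is at least $1/4$ on $\mathbb B$ and the following implication holds. If, for every anchor $y$, the function $u(y,\cdot)$ is $C^1$ with gradient norm at most $\lambda$ on its domain, then for every $x\in\Omega$:*

1. *$|\nabla\mathcal Au(x)|\le\lambda+6400\,BD/\rho$.*
2. *There is $x_0\in\Omega$ with $|x_0-x|\le\sigma$ such that, with probability at least $0.9$ over a fresh displacement $W=\sigma(Z-\xi+o)$,*
$$|W|\le\rho/2\qquad\text{and}\qquad|\mathcal Au(x)-u(x_0+W,x_0)|\le21B.$$

*In part 2, $Z$ is standard Gaussian and $\xi$ is independent and uniform on the unit cube.*

A linear average would cost $B\sqrt d/\rho$ in part 1. The quantile saves the factor $\sqrt k$ needed to match the lower bound.

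### 4.2 Integrating the backward

Suppose $t=\varepsilon D<1$. Use independent layers $\mathcal A_0,\dots,\mathcal A_J$ with
$$\rho_j=2^jt,\qquad B_j=18\varepsilon\rho_j,\qquad J=\lceil\log_2(R/t)\rceil .$$
Let $\mathcal I(z,y)$ be the Riemann sum for the integral of $g$ along the segment from $z$ to $y$, with $\lceil3/\varepsilon\rceil$ equal steps. Let $V=v$ if $R<1$, and $V=\mathcal I(0,\cdot)$ if $R=1$. Define
$$
\begin{aligned}
T_0(y,x)&=\langle g(y),x-y\rangle,\\
T_{j+1}(z,x)&=\mathcal A_j\big[\mathcal I(z,y)+T_j(y,x)\big](x)\qquad(0\le j<J),\\
\widetilde F(x)&=\mathcal A_J\big[V(y)+T_J(y,x)\big](x).
\end{aligned} \tag{6}
$$
Each layer aggregates over $y$. Its anchors depend only on $x$ and the seed, so (6) is a dynamic program with $n$ nodes per layer.

### 4.3 Differentiating the forward

Suppose $t=\sqrt{\eta D}<1$, and put $\rho=t$. Let $[z]$ be a nearest point to $z$ in the grid $(\rho/\sqrt d)\mathbb Z^d$. At each required grid point $a$, affine fits to values of $v$ give a slope $p(a)$, as specified in Appendix C.3.

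Use two independent layers $\mathcal A$ and $\mathcal A'$, both with radius $\rho$ and tolerance of order $\eta$:
$$S_a(x)=\mathcal A\big[v(y)+\langle p(a),x-y\rangle\big](x),\qquad \widetilde F(x)=\mathcal A'\big[S_{[z]}(x)\big](x). \tag{7}$$
The outer layer aggregates over $z$.

In the remaining case $t=1$, take $\widetilde F(x)=\langle g(0),x\rangle$, whose error is at most $2$.

### 4.4 The uniform certificate

**Theorem 5 (Upper bound).** *Let $(d/\min\{\varepsilon,\eta\})^{50}\le N\le e^d$. For every instance, with probability at least $1-2^{-d}$, the wrapper above realizes a $C^1$ function satisfying*
$$\sup_{\mathbb B}|\nabla\widetilde F-\nabla F|\le Ct\Lambda .$$
*In exact arithmetic, it evaluates both $\widetilde F$ and $\nabla\widetilde F$ with at most $N$ calls, made in one parallel round. The remaining work is $N^{O(1)}$ elementary operations and, for (7), linear programs of polynomial size.*

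The backward is obtained by applying (4) at each node. Appendix C gives the proof.

## 5 Discussion

The results clarify what the success of AR/FR depends on. Its special function is scalar, so it can be paired with its derivative before it is composed into a high-dimensional loss. A general wrapper applied after composition cannot offer the same accuracy. This supports enforcing coherence at the level of low-dimensional primitives.

The lower bound concerns black-box access and a specially constructed input distribution. It does not restrict methods that use a formula for the target. The constants are not optimized, so the theorems give no useful numerical estimate at current embedding dimensions. The upper bound assumes exact arithmetic, and it does not claim to preserve convexity or the smoothness constant. The exact dependence on $\Lambda$ remains open between the two bounds of Theorem 1.

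## 6 Conclusion

Coherence and fidelity are separate properties, but under a limited call budget they compete. For smooth black-box primitives in the stated range, the best coherent gradient error is $\min\{1,\varepsilon D,\sqrt{\eta D}\}$ up to a logarithm. Integrating the backward and differentiating the forward attain this bound in their respective regimes.

## Appendix A. Related work

**Supplied gradients.** The coherence–fidelity distinction and the two scalar remedies come from [1]. Gygax and Zenke [2] show that surrogate gradients in spiking networks need not be conservative. Kong, Zhang and Yuan [3] analyze optimization with perturbed forward and backward passes. We study the cost of constructing a coherent replacement, for which we know no earlier matching bounds.

**Black-box smoothing.** The closest lower bound is due to Kornowski and Shamir [4]. They prove that smoothing a Lipschitz function with $N$ queries within radius $r$ forces a smoothness constant of order $\sqrt{d/\log N}/r$, assuming translation invariance and polynomially bounded outputs. Our hidden hyperplane uses their concentration idea. Here the target is already smooth, the oracle is inexact, and the wrapper obeys no invariance or locality restriction.

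Gaussian smoothing [5,6] and the usual bias–noise calculation give gradient error $O(d^{1/4}\sqrt\eta)$ for an exact expectation. Construction (7) improves this by $(\log N)^{1/4}$ and realizes a coherent pair with finitely many calls.

**Local reconstruction.** Stateless evaluation with a shared seed is the model of local filters [7,8]. Lange et al. [9] prove nearly tight exponential lookup bounds for Lipschitz filters on the hypercube, using many planted pairs of points. Our problem asks for Lipschitz closeness to an unknown smooth function, with gradient access.

**Proof techniques.** The accumulation of $\sqrt J$ over $J$ scales follows the pattern of Laakso's construction [10]. The moment argument in Appendix B.3 follows Impagliazzo and Kabanets [11]. Combining random partitions across scales is familiar from Lipschitz extension [12].

## Appendix B. Proof of the lower bound

We use the standard spherical bound $\Pr(\langle\omega,a\rangle\ge s)\le e^{-rs^2/2}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^r$, $|a|\le1$ and $s\ge0$.

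### B.1 A random tree of tests

Set
$$m=\lfloor D/100\rfloor\ge10,\qquad J=1+\Big\lfloor\frac{\log(R/t)}{2\log d}\Big\rfloor,\qquad\gamma=\sqrt{1+1/J},$$
$$\ell_j=\frac R{100}\Big(\frac\gamma{17m}\Big)^j,\qquad\rho_j=\frac{\ell_j}{17\sqrt J},\qquad M=2(17m)^J .$$
We have $17m\le d$, $\sqrt J\le d^{J-1}\le\sqrt{R/t}$ and $t\ge\min\{\varepsilon,\eta\}$. Consequently,
$$\rho_{j+1}\le\frac{\rho_j}{100},\qquad\rho_{J-1}\ge\frac t{1700},\qquad M\le2N,\qquad4J\ge1+\frac\Lambda{\log d}. \tag{8}$$

A **test** consists of a triple $\mathsf I=(F,v,g)$ and an oriented segment $[p,q]$. Begin with a background triple and a segment of length $\ell_0$. Its two orientations are the two tests at level zero.

A test at level $j<J$ has $17m$ children, constructed with fresh randomness as follows. Write $\ell=\ell_j$ and $\rho=\rho_j$, and set
$$h=\rho/m,\qquad\delta=c_0\rho t/D,\qquad e=(q-p)/\ell,$$
where $c_0$ is a small absolute constant. Let $Y(y)$ be the projection of $y-p$ onto $e^\perp$.

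**The path.** Choose $x_0$ uniformly on the sphere of radius $8\rho$ in $e^\perp$. For $i<m$, choose $x_{i+1}$ uniformly among the points of that sphere at distance $h$ from $x_i$. Each $x_i$ is uniform, and the law of $(x_i,x_{i+1})$ is symmetric.

Join $p$ to $q$ by $17m$ segments, each advancing $\ell/(17m)$ along $e$. The coordinate $Y$ moves from $0$ to $x_0$ in $8m$ equal steps, passes through $x_1,\dots,x_m$, and returns to $0$ in $8m$ equal steps. Every transverse step has length $h$, so every segment has length $\ell_{j+1}$. Let $z_i$ be the vertex corresponding to $x_i$.

**The triples.** Let $\chi$ be a smooth $[0,1]$-valued function of $\langle y-p,e\rangle$. It equals one on $[-\rho,\ell+\rho]$, vanishes outside $[-2\rho,\ell+2\rho]$, and has first and second derivatives bounded by $C/\rho$ and $C/\rho^2$. Define
$$f_i(y)=i\delta\,\chi(y)\,b\Big(\frac{Y(y)-x_i}\rho\Big),\qquad\mathsf I_i=(F+f_i,\ v+f_i,\ g+\nabla f_i).$$
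In particular, $\mathsf I_0=\mathsf I$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to zero below $-1/4$ and one above $1/4$. Put $\nu_i=(x_{i+1}-x_i)/h$ and $\theta_i(y)=\theta(\langle Y(y),\nu_i\rangle/h)$. The hybrid triple is
$$\mathsf H_i=\Big(F+f_i,\quad v+f_i+\theta_i\,(f_{i+1}-f_i),\quad g+\nabla f_i+\theta_i\nabla(f_{i+1}-f_i)\Big).$$
The first $8m$ children carry $\mathsf I_0$. The child $[z_i,z_{i+1}]$ carries $\mathsf H_i$. The last $8m$ children carry $\mathsf I_m$. There are $M$ leaves at level $J$.

**Lemma 6 (Admissibility).** *With background $(|y|^2/4,\ |y|^2/4,\ y/2)$ and $c_0$ small enough, every leaf carries an instance with the regularity stated in Theorem 3. Its segment and all its modifications lie within distance $1/20$ of the midpoint of the root segment.*

*Proof.* Since $m\delta h=\delta\rho$,
$$|f_{i+1}-f_i|\le C\delta,\qquad|\nabla(f_{i+1}-f_i)|\le C\delta/\rho .$$
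The Hessian added to the target, and the Jacobian added to the backward, have norm at most
$$C\Big(\frac{m\delta}{\rho^2}+\frac\delta{\rho h}\Big)\le\frac{Cc_0t}\rho .$$
By (8), these norms sum along a branch to at most $Cc_0\le1/4$. The forward errors sum to at most $Cc_0Rt/D\le\eta$.

Each level adds a backward error of at most $Cc_0t/D\le\varepsilon$. These errors have disjoint supports. Indeed, within distance $\rho_j/4$ of a hybrid child's segment, both $f_i$ and $f_{i+1}$ are constant, so the level-$j$ backward error vanishes there. Other children add no backward error.

A subdivision at level $j'$ places its children and modifications within $10\rho_{j'}$ of its own segment. All later modifications therefore lie within $10\sum_{j'>j}\rho_{j'}<\rho_j/4$ of the child's segment. This proves disjointness. The same sum, starting at level zero, proves the support claim. ∎

### B.2 Telescoping the errors

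Fix a deterministic wrapper. For a triple $\mathsf I$, let $E^{\mathsf I}(x)$ be the wrapper's output at $x$ minus the target's value there. The **increment** of a test is $\Delta=E^{\mathsf I}(q)-E^{\mathsf I}(p)$.

**Lemma 7.** *For any fixed background, with probability at least $1/2$,*
$$\sum_{\rm leaves}\Delta\ge M\ell_J\kappa,\qquad\text{where}\quad\kappa=\frac{c_0mt\sqrt J}{17\,D\exp(1/2)}\ge ct\sqrt J .$$

*Proof.* Condition on a test and consider its subdivision. We claim that each of the following fails with probability at most $2N^{-9}$:

- The runs at $z_i$ under $\mathsf I_i$ and $\mathsf H_i$ coincide.
- The runs at $z_{i+1}$ under $\mathsf I_{i+1}$ and $\mathsf H_i$ coincide.
- The runs at $q$ under $\mathsf I_0$ and $\mathsf I_m$ coincide.

For the first statement, condition on $x_i$. This fixes the entire run under $\mathsf I_i$. We can write
$$\nu_i=-\frac h{16\rho}\frac{x_i}{|x_i|}+\sqrt{1-\frac{h^2}{256\rho^2}}\;\omega,$$
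where $\omega$ is uniform on the unit sphere orthogonal to $e$ and $x_i$.

Consider a query with transverse coordinate $Y$. If $|Y-x_i|>2\rho$, both bumps vanish near it, so the two oracles agree. Otherwise, since $\langle x_i,\nu_i\rangle=-h/2$,
$$\langle Y,\nu_i\rangle\le-\frac h2+\frac h8+|\langle Y-x_i,\omega\rangle| .$$
The last term exceeds $h/8$ with probability at most
$$2\exp\Big(-\frac{d-2}{512m^2}\Big)\le2N^{-10}.$$
Outside that event, $\theta_i=0$ at the query and the oracles again agree. If they agree on all queries of the fixed run, then the adaptive runs coincide. This proves the first statement. The second follows by conditioning on $x_{i+1}$ and using symmetry.

For the third, the run under $\mathsf I_0$ is independent of $x_m$. A ball of radius $\rho$ meets the sphere of radius $8\rho$ within a cap of chordal radius $2\rho$. This cap has measure at most $e^{-(d-1)/3}\le N^{-10}$. A union bound over the queries proves the claim.

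The whole tree involves at most $M\le2N$ such events. With probability at least $1/2$, all of them hold.

In that case, consecutive children receive the same output at their common vertex. Their target values also agree, except at $z_1,\dots,z_m$. At $z_{i+1}$, the earlier child adds $i\delta$ to the parent's target and the later child adds $(i+1)\delta$. The errors at $p$ and $q$ equal those of the parent, since $f_m(q)=0$. Hence
$$\sum_{\rm children}\Delta=\Delta_{\rm parent}+m\delta=\Delta_{\rm parent}+\frac{c_0mt}{17D\sqrt J}\,\ell_j .$$

The two root increments cancel. The total length at level $j$ is $2\ell_0\gamma^j\ge2\ell_0$. Summing over the $J$ levels gives
$$\sum_{\rm leaves}\Delta\ge2\ell_0\,\frac{c_0mt\sqrt J}{17D}.$$
Finally, $M\ell_J=2\ell_0\gamma^J\le2\ell_0\exp(1/2)$ and $m\ge D/200$. ∎

### B.3 Independent copies

A maximal $1/5$-separated subset of $0.9\,\mathbb B$ has at least $4^d$ points. Thus $\mathbb B$ contains $4^d$ disjoint open balls of radius $1/10$, which we call **cells**.

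In each cell, independently construct a tree whose root segment has its midpoint at the center, and choose a uniform leaf. Add the modifications of all chosen leaves to the quadratic background. Their supports are disjoint, so Lemma 6 gives an admissible instance. Let $\mu$ choose a uniform cell and then a uniform point on its chosen segment.

For a cell $a$, let $\Delta_a$ be the increment on its chosen segment in this instance. Put
$$X_a=\min\Big\{1,\frac{|\Delta_a|}{M\ell_J\kappa}\Big\},\qquad\pi=\frac1{2M}.$$
Condition on all other cells and regard them as part of the background. On the event of Lemma 7, the values of $X_a$ for the $M$ possible leaves sum to at least one. Therefore
$$\mathbb E[X_a\mid\text{other cells}]\ge\pi. \tag{9}$$

Sample $r=\lfloor4^d/(4N+2)\rfloor$ independent uniform cells $a_1,\dots,a_r$. In round $l$, reveal cell $a_l$, run the wrapper at the two endpoints of its segment, and reveal every cell that these runs query. This determines $X_{a_l}$ and reveals at most $2N+1$ cells.

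At most half of the cells are ever revealed. Conditional on the history, the unrevealed cells remain independent with their original laws. By (9), the conditional mean of $X_{a_l}$ is at least $\pi/2$. If $\overline X$ is the average over all cells, then
$$\mathbb E(1-\overline X)^r=\mathbb E\prod_{l=1}^r(1-X_{a_l})\le(1-\pi/2)^r .$$
Markov's inequality now gives
$$\Pr(\overline X\le\pi/4)\le\Big(\frac{1-\pi/2}{1-\pi/4}\Big)^r\le e^{-\pi r/4}\le\exp(-2^{d+1}).$$
The last step uses $M\le2N$ and $N\le e^{d/10^6}$.

Outside this event, if $\widetilde F$ is $C^1$, integration along the segments yields
$$\int|\nabla\widetilde F-\nabla F|\,d\mu\ge M\kappa\overline X\ge\kappa/8 .$$
Together with (8), this proves Theorem 3. ∎

## Appendix C. Proof of the upper bound

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s$ with probability at most $e^{-s^2/(2L^2)}$. In particular,
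$$\Pr(|Z|>9\sqrt d)\le e^{-32d}\le e^{-32k}.$$
When $|Z|\le9\sqrt d$, the anchor displacement has norm at most $\rho/2$.

### C.1 Proof of Lemma 4

For one seed, and with $\psi$ and $\psi'$ evaluated at $\beta[u(y(x),x)-s]$, define
$$P(x,s)=\mathbb E[w\psi],\qquad P_1(x,s)=\mathbb E[w\psi'],\qquad Q(x,s)=\mathbb E[\psi\nabla w].$$

**Population estimates.** Fix $(x,s)$ with $\alpha/2\le P\le2\alpha$. By (5), the function
$$\bar u(y)=\inf_{|y'-x|\le\rho}\{u(y',x)+BD|y-y'|/\rho\}$$
is $BD/\rho$-Lipschitz. It satisfies $\bar u\le u(\cdot,x)\le\bar u+B$ on the ball of radius $\rho$ about $x$.

For fixed $x$, the vector $\xi$ is uniform and independent of $Z$. It is the image of a standard Gaussian vector under the coordinatewise normal distribution function, which is 1-Lipschitz. Thus $\bar u(y(x))$ is a function of a standard Gaussian vector with Lipschitz constant $\sqrt2B/(20\sqrt k)$.

Let $\bar m$ be its mean. Apply concentration at deviation $B/2$. Except with probability $2e^{-25k}$, an anchor within $\rho$ of $x$ satisfies
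$$|u(y,x)-\bar m|\le2B. \tag{10}$$

If $s\le\bar m+2B$, then (10) gives $P\ge\frac14\psi(-k/2)>2\alpha$, a contradiction. In the other direction,
$$\alpha/2\le P\le2e^{-25k}+\psi\big(\beta[\bar m+2B-s]\big)$$
implies $s\le\bar m+18B$. Hence
$$\bar m+2B<s\le\bar m+18B. \tag{11}$$
Since $\psi'=\psi$ on the negative axis, (10) and (11) give
$$P_1\ge P-2e^{-25k}\ge\alpha/4. \tag{12}$$

To bound $Q$, let $H$ be any Borel function with values in $[0,1]$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$. Then
$$\mathbb E[w(x)H(y(x))]=\iint\varphi(\xi)\,b\Big(\frac{x-y}\rho\Big)H(y)\,\phi_\sigma\big(y-x+\sigma(\xi-o)\big)\,dy\,d\xi .$$
Differentiate both sides in $x$. On the left, the anchor is locally constant wherever the weight is not locally zero. We obtain
$$\mathbb E[H\nabla w]=\sigma^{-1}\mathbb E[wHZ]+\rho^{-1}\mathbb E[\varphi H\nabla b].$$
The last term has norm at most $Ce^{-32k}/\rho$.

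Now take $H(y)=\psi(\beta[u(y,x)-s])$, with $x$ frozen and $H=0$ outside the ball. For a unit vector $a$ and $\tau>0$, Jensen's inequality gives
$$\exp\Big(\tau\,\frac{\mathbb E[wH\langle Z,a\rangle]}P\Big)\le\frac{\mathbb E[wHe^{\tau\langle Z,a\rangle}]}P\le\frac{e^{\tau^2/2}}P .$$
Optimizing over $\tau$ yields $|\mathbb E[wHZ]|\le P\sqrt{2\log(1/P)}\le4\alpha\sqrt k$. Therefore
$$|Q|\le4.5\,\alpha\sqrt k/\sigma. \tag{13}$$

**Uniformity.** Let $\widehat P,\widehat P_1,\widehat Q$ be the empirical averages. Take nets of spacing $\zeta=e^{-C_1k}$ in $\mathbb B$ and in $\Omega\times[-9e^{3k},9e^{3k}]$, where $C_1$ is a large absolute constant. They have at most $\exp(e^{3k})$ points.

At each net point, require that the mean weight, $\widehat P$ and $\widehat P_1$ be within $\alpha/100$ of their expectations. Require that each coordinate of $\sigma\widehat Q$ be within $\alpha/(100\sqrt d)$ of its expectation.

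All summands are bounded by $Cd$. By Hoeffding's inequality, each requirement fails with probability at most
$$2\exp(-cn\alpha^2/d^3)\le2\exp(-ce^{15k}).$$
Thus all hold with probability at least $1-\exp(-e^{10k})$. This event does not involve the gradient hypothesis.

The weights have first and second derivatives bounded by $e^{Ck}$. Since $\mathbb Ew\ge1/2-e^{-32k}$, the mean weight is at least $1/4$ throughout $\mathbb B$.

Now assume the gradient hypothesis. The functions $\widehat P$, $\widehat P_1$ and $\sigma\widehat Q$ are then $e^{Ck}$-Lipschitz in $(x,s)$, with $C$ independent of $C_1$. Here we use the convexity of $\Omega$, the Lipschitz continuity of $\psi'$, and the vanishing of each weight near the jumps of its anchor. Choose $C_1$ so that moving by $\zeta$ changes each function by at most $\alpha/100$, and so that $\zeta\le\min\{\sigma,B\}$.

For $x\in\Omega$, let $(x_0,s_0)$ be a net point within $\zeta$ of $(x,\mathcal Au(x))$. Equation (3) gives $|P(x_0,s_0)-\alpha|\le\alpha/50$, so (10)–(13) apply there. Returning to $(x,\mathcal Au(x))$, we find
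$$\widehat P_1\ge\alpha/8,\qquad|\widehat Q|\le5\alpha\sqrt k/\sigma .$$
The first term of (4) is a convex combination of vectors of norm at most $\lambda$. The second has norm at most
$$\frac{40\sqrt k}{\beta\sigma}=6400\,\frac{BD}\rho .$$
This proves part 1. Part 2 follows from (10), (11) and $|\mathcal Au(x)-s_0|\le B$. ∎

### C.2 The certificate for construction (6)

Write $r(z,y)=\mathcal I(z,y)-F(y)+F(z)$. For $|y-z|\le3$, smoothness of $F$ and accuracy of $g$ give
$$|r(z,y)|\le2\varepsilon|y-z| .$$
Every segment used between active anchors, or from the origin to an active top anchor, has length at most $3$.

Define $E_j(y,x)=T_j(y,x)+F(y)-F(x)$. When the layers involved have mean weight at least $1/4$,
$$E_{j+1}(z,x)=\mathcal A_j\big[r(z,y)+E_j(y,x)\big](x). \tag{14}$$

We verify (5) for $u=r(z,y)+E_j(y,x)$ on
$$\Omega_z=\mathbb B\cap\{|x-z|\le\rho_{j+1}\}.$$
For $|y-x|\le\rho_j$, we have $|r(z,y)|\le6\varepsilon\rho_j$. This term therefore has oscillation at most $12\varepsilon\rho_j$.

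If $j\ge1$, equation (14) and the 1-Lipschitz property of $\mathcal A_{j-1}$ give
$$|E_j(y,x)-E_j(y',x)|\le4\varepsilon(\rho_j+\rho_{j-1})=6\varepsilon\rho_j .$$
If $j=0$, smoothness gives
$$|E_0(y,x)-E_0(y',x)|\le2\varepsilon\rho_0+2\rho_0|y-y'| .$$
Since $\rho_0=\varepsilon D$, condition (5) holds in both cases with $B_j=18\varepsilon\rho_j$.

At the top layer, $V-F$ is within $6\varepsilon\rho_J$ of a constant on the relevant ball. If $R<1$, this follows from $\eta=\varepsilon R$. If $R=1$, it follows from the bound on $r(0,y)$. After subtracting that constant, the same verification applies on $\Omega=\mathbb B$.

The required size bounds also hold. We have $|E_0|\le2$, each layer increases the bound on $|E_j|$ by at most $6\varepsilon\rho_j+8B_j$, and $\sum_j\rho_j\le4$.

As $x$ ranges over $\mathbb B$, a layer has at most $n(2/\sigma+2)^d\le\exp(e^{3k})$ anchors. Condition on every layer except layer $j$. Apply Lemma 4 for each anchor $z$ of layer $j+1$, or once if $j=J$. This is valid whenever the lower layers have the required mean weights, because the resulting functions $u$ are independent of layer $j$. A union bound makes all these events hold with probability at least $1-2^{-d}$.

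On their intersection, induct on $j$. Initially,
$$|\nabla_xE_0(y,x)|=|g(y)-\nabla F(x)|\le\varepsilon+\rho_0\le2t .$$
Each layer adds at most $6400B_jD/\rho_j=Ct$ to the gradient bound. The final error is at most $C(J+1)t\le Ct\Lambda$.

An evaluation uses at most $(J+1)n^2\lceil3/\varepsilon\rceil+n\le e^{50k}=N$ calls. Their locations depend only on $x$ and the seed.

### C.3 The certificate for construction (7)

Here $\rho=t$ and $\eta=\rho^2/D$.

**Estimating a slope.** Fix $a$ and draw $n_0=\lceil e^{8k}\rceil$ independent standard Gaussian vectors $Z_i$. Choose $(c_*,p_*)$, with a fixed tie-breaking rule, to minimize
$$\max_i|v(a+\sigma Z_i)-c_*-\sigma\langle p_*,Z_i\rangle| .$$
We claim that $|p_*-\nabla F(a)|\le80\rho$ with probability at least $0.9$.

On $|Z|\le9\sqrt d$, the function $F(a+\sigma Z)-\sigma\langle\nabla F(a),Z\rangle$ is $\rho\sigma$-Lipschitz. Extend it to $\mathbb R^d$ with the same constant. Except with probability
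$$n_0\big(2e^{-25k/2}+e^{-32k}\big),$$
all samples lie in this ball and all sampled values are within $5\rho\sigma\sqrt k=\eta/4$ of one constant. The true slope then admits a fit with residual at most $2\eta$. Comparing the two fits gives
$$\sigma\,\big|\langle p_*-\nabla F(a),Z_i-Z_{i'}\rangle\big|\le8\eta\qquad\text{for all }i,i'. \tag{15}$$

For a fixed unit vector $\omega$, we have $\Pr(\langle Z_i,\omega\rangle\ge2\sqrt k)\ge e^{-3k}$. The probability that no sample reaches this level is at most $\exp(-e^{5k})$. Take a union bound over a $1/(9\sqrt d)$-net of the sphere. With the bound $|Z_i|\le9\sqrt d$, it gives
$$\max_i\langle Z_i,\omega\rangle\ge\sqrt k\qquad\text{for every unit }\omega.$$
Combining this with (15) gives $|p_*-\nabla F(a)|\le4\eta/(\sigma\sqrt k)=80\rho$. The total failure probability is below $0.1$, proving the claim.

Repeat the fit $n$ times independently. Let $p(a)$ be the first estimate within $160\rho$ of more than half of the estimates, or zero if none exists. Except with probability $e^{-cn}$, a majority of the fits satisfy the claim, and then
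$$|p(a)-\nabla F(a)|\le240\rho. \tag{16}$$
The Gaussian vectors are part of the seed and are reused for every $a$. There are at most $\exp(e^{3k})$ grid points in $3\mathbb B$, so a union bound gives (16) at all of them.

**The inner layer.** Condition on these slopes. On $\Omega_a=\mathbb B\cap\{|x-a|\le2\rho\}$, put
$$u_a(y,x)=v(y)+\langle p(a),x-y\rangle-F(x).$$
For $|y-x|\le\rho$, inequality (16) gives $|\nabla F(y)-p(a)|\le243\rho$. Thus $u_a$ is bounded by an absolute constant, satisfies (5) with $B=243\eta$, and has $|\nabla_xu_a|\le242\rho$.

Use this tolerance for $\mathcal A$, and apply Lemma 4 at every grid point. It gives
$$|\nabla S_a-\nabla F|\le C\rho\qquad\text{on }\Omega_a. \tag{17}$$

Next, let $x\in\Omega_a\cap\Omega_{a'}$. If $|x_0-x|\le\sigma$ and $|W|\le\rho/2$, smoothness gives
$$\big|[F(x_0+W)-F(x_0)]-[F(x+W)-F(x)]\big|\le\rho\sigma\le\eta .$$
Part 2 of Lemma 4 therefore shows that, with probability at least $0.9$ over $W$,
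$$\big|S_a(x)-F(x+W)+\langle p(a),W\rangle\big|\le C\eta .$$
The same holds for $a'$.

The vector $W$ is centered with covariance $\frac{13}{12}\sigma^2I$, and $|p(a)-p(a')|\le484\rho$. By Chebyshev's inequality,
$$|\langle p(a)-p(a'),W\rangle|\le968\rho\sigma\le C\eta$$
with probability greater than $0.7$. Some $W$ satisfies all three inequalities. Hence
$$|S_a(x)-S_{a'}(x)|\le C_2\eta \tag{18}$$
for an absolute constant $C_2\ge1$.

**The outer layer.** If $x\in\mathbb B$ and $|z-x|\le\rho$, then $x\in\Omega_{[z]}$. The function
$$u(z,x)=S_{[z]}(x)-F(x)$$
is bounded by an absolute constant. By (18), it satisfies (5) with $B=C_2\eta$, and by (17) its gradient in $x$ is at most $C\rho$. Use this tolerance for $\mathcal A'$. A final application of Lemma 4 yields
$$\sup_{\mathbb B}|\nabla\widetilde F-\nabla F|\le C\rho+C\eta D/\rho=Ct .$$

The total failure probability is at most $2^{-d}$. An evaluation uses at most $n+n^2n_0\le N$ calls, again at locations determined by $x$ and the seed.

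In both constructions, (3) and (4) evaluate the forward and its exact derivative using these calls and polynomial additional work. This completes the proof of Theorem 5, and hence of Theorem 1. ∎
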